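# Lower bounds for each Hessian in gradient projection with prescribed matrix momentum and spherical constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Dostál and Kozubek proved that a strictly convex quadratic function can be minimized over a product of balls, to a given relative precision, in a uniformly bounded number of iterations if the spectrum of its Hessian stays in a fixed positive interval. We prove a converse for gradient projection with prescribed matrix momentum. In this class, which contains FISTA and ADMM, the positive steplengths and the momentum matrices may depend arbitrarily on the Hessian, but not on the linear term or the starting point.

Let $\kappa_*$ be the least condition number obtainable by rescaling the balls, and let all balls have dimension at least two. Then a family of Hessians admits a uniformly bounded iteration count in this class if and only if $\kappa_*$ is bounded on it. With fixed steplengths, each Hessian requires at least order $\kappa_*^{1/4}$ iterations per digit in the worst case, and a $4\times4$ example attains this order asymptotically. Each isotropic Hessian requires order $\kappa_*^{1/2}$, even with variable steplengths.

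A further bound also covers box constraints. It shows that methods of this class need order $1/h$ iterations in the worst case for the three-dimensional obstacle problem with mesh size $h$, whatever preconditioner they contain.

## 1 Introduction

We consider the problem

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $x$ consists of blocks $x_i\in\mathbb R^{\ell_i}$, and

$$\Omega=\{x:\ \|x_i\|\le1,\ i=1,\dots,s\}.$$

Other centres and radii reduce to this case by a shift and a scaling. Blocks with $\ell_i=1$ give box constraints, and blocks with $\ell_i=2$ arise from Tresca friction. We write $\hat x$ for the solution and $g(x)=Ax-b$ for the gradient.

Building on [6] and [10], Dostál and Kozubek [5] showed that their MPGP algorithm is *optimal*: its iteration count is uniformly bounded on any family of problems whose Hessians have their spectra in a fixed positive interval. We ask how far this hypothesis can be weakened.

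Without constraints, a good preconditioner removes it. With constraints, we can at least rescale the balls. Let $\mathcal D$ be the set of matrices $\operatorname{diag}(d_1I_{\ell_1},\dots,d_sI_{\ell_s})$ with $d_i>0$. Rescaling replaces the condition number $\kappa(A)$ by

$$\kappa_*=\kappa_*(A)=\min_{D\in\mathcal D}\kappa(D^{-1/2}AD^{-1/2}).$$

A general change of variables destroys the separability of $\Omega$. But a multigrid cycle or an exact solver can still be applied between the projections, as in the alternating direction method of multipliers (ADMM). To allow for this, we study the methods

$$x^{j+1}=P_\Omega\Big(x^j-T_jg(x^j)+\sum_{l<j}B_{jl}(x^{l+1}-x^l)\Big),\qquad T_j\in\mathcal D,\quad B_{jl}\in\mathbb R^{n\times n},\tag{2}$$

where $P_\Omega$ is the Euclidean projection. The matrices $T_j$ and $B_{jl}$ may depend on $A$ in any way, but not on $b$ or $x^0$. The steplengths are *fixed* if $T_j$ does not depend on $j$. For a given $A$ and a given method, put

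$$\eta_k=\sup\Big\{\frac{f(x^k)-f(\hat x)}{f(x^0)-f(\hat x)}:\ b\in\mathbb R^n,\ x^0\in\Omega\setminus\{\hat x\}\Big\}.$$

Let $k_*(A)$ be the least $k$ for which some method (2) has $\eta_k\le1/4$.

Much is known about the worst case over all cost functions with a given condition number. Taylor, Hendrickx, and Glineur [20] found the exact contraction of a gradient projection step. Bok and Altschuler [3] accelerated gradient projection by steplengths alone, and the exponent they obtained is sharp for prescribed steplengths on smooth strongly convex functions [9, 11].

The closest work is that of Giselsson and Boyd [8]. Their results give the factor $(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)$ for the optimally scaled Peaceman–Rachford method, and they show by an example that their analysis of this splitting is tight; see also [15]. These lower bounds, like the classical ones [13], choose a difficult cost function. They do not exclude a much faster method designed for a given Hessian. In robust control, block scalings are known to be necessary against time-varying perturbations [19], but the projection in (2) is one fixed map.

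Here both $A$ and $\Omega$ are given, and only $b$ and $x^0$ are chosen. To our knowledge, the following bounds are the first of this kind for the class (2). Write $\rho(t)=(t-1)/(t+1)$.

1. If all $\ell_i\ge2$, then $\frac1{27}\ln\kappa_*\le k_*(A)\le4\sqrt{\kappa_*}$. Within the class (2), the hypothesis of [5] is therefore necessary up to rescaling.
2. If all $\ell_i\ge2$ and the steplengths are fixed, then $\eta_k\ge\rho(\kappa_*^{1/4})^{2k}$. The exponent $1/4$ is sharp. In particular, for some Hessians the Peaceman–Rachford bound can be improved by a square root, globally.
3. If $A=M\otimes I_\ell$ with $\ell\ge2$, then $\eta_k\ge\rho(t)^{2k}$ for some $t\ge\max\{1,\frac2\pi\sqrt{\kappa_*}\}$, whatever the steplengths.
4. For any block sizes, $\kappa_*\le108\,\gamma\,k_*(A)^4$, where $\gamma=\max_i\|A_{ii}\|\,\|(A^{-1})_{ii}\|$. For the seven-point Laplacian with box constraints, $k_*(A)$ has exact order $1/h$.

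Section 2 collects the tools, and Section 3 gives examples of methods (2) and upper bounds. In Section 4 we linearize (2). Sections 5 and 6 treat fixed and variable steplengths, and Section 7 includes box constraints. Two model problems follow in Section 8. The last section discusses the limits of the results.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|v\|_H^2=v^THv$. The relation $G\preceq H$ means that $H-G$ is positive semidefinite. Thus $\kappa_*$ is the least $t$ such that $D\preceq A\preceq tD$ for some $D\in\mathcal D$. It can be computed by semidefinite programming (cf. [18]).

We use three classical inequalities for real polynomials [4].

- *Chebyshev.* If $\deg p\le k$, $t>1$, and $p(\xi)=1$ at a real point with $|\xi|=(t^2+1)/(t^2-1)$, then $\max_{[-1,1]}|p|\ge\rho(t)^k$.
- *Markov.* If $\deg p\le k$ and $0\le p\le m$ on $[0,1]$, then $|p'|\le k^2m$ on $[0,1]$.
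- *Bernstein.* If $p$ is a trigonometric polynomial of degree at most $2k$ and $0\le p\le m$, then $|p''|\le2k^2m$.

A large $\kappa_*$ is always witnessed by a single pair of vectors. To state this, define

$$K(A)=\max_{x,r\ne0}\frac{\sum_i\|x_i\|\,\|r_i\|}{\|x\|_A\,\|r\|_{A^{-1}}}.$$

The choice $r=Ax$ shows that $K(A)\ge1$. The next proof combines the optimality condition for scalings, which goes back to Forsythe and Straus [7], with the Gaussian argument behind the little Grothendieck inequality [17].

**Lemma 1** *For any block sizes, $\frac2\pi\sqrt{\kappa_*}\le K(A)\le\sqrt{\kappa_*}$.*

*Proof* Both quantities are invariant under scaling by $\mathcal D$, so we may assume $I\preceq A\preceq\kappa_*I$. The right inequality then follows from the Cauchy–Schwarz inequality.

Let $E_-$ and $E_+$ be the eigenspaces of $A$ for the eigenvalues $1$ and $\kappa_*$. Let $\mathcal P_\pm$ be the convex hull of the vectors $(\|x_1\|^2,\dots,\|x_s\|^2)$ with $x\in E_\pm$ and $\|x\|=1$. These are compact subsets of the unit simplex.

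If they were disjoint, separation would give $C=\operatorname{diag}(c_iI_{\ell_i})$ that is negative definite on $E_-$ and positive definite on $E_+$. Then $I+\varepsilon C\prec A\prec\kappa_*(I+\varepsilon C)$ for small $\varepsilon>0$, contrary to the minimality of $\kappa_*$.

Hence there are independent centred Gaussian vectors $x\in E_-$ and $r\in E_+$ with $\mathbb E\|x_i\|^2=\mathbb E\|r_i\|^2=p_i$ and $\sum_ip_i=1$. Write $\|x_i\|^2=\sum_l\lambda_l\xi_l^2$ with standard normal $\xi_l$ and $\sum_l\lambda_l=p_i$. Since $\sqrt{p_i}\,\|x_i\|\ge\sum_l\lambda_l|\xi_l|$, we get $\mathbb E\|x_i\|\ge\sqrt{2p_i/\pi}$, and likewise for $r_i$. Therefore

$$\frac2\pi\le\mathbb E\sum_i\|x_i\|\|r_i\|\le K(A)\,\mathbb E\|x\|_A\,\mathbb E\|r\|_{A^{-1}}\le\frac{K(A)}{\sqrt{\kappa_*}}.\qquad\square$$

## 3 The methods and upper bounds

Call an expression $w$ that is linear in $(b,x^0,\dots,x^j)$ *$T$-admissible* if it reduces to $x-Tg(x)$ whenever $x^0=\dots=x^j=x$. In that case $w-x^j+Tg(x^j)$ is a linear function of the differences $x^{l+1}-x^l$. So (2) says exactly that each iterate is the projection of a $T_j$-admissible expression.

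This form is nearly forced. Suppose that a method projects linear expressions and stays at $\hat x$ whenever it starts there. For equal iterates, write the projected expression as $Ux-Tg(x)$. Interior solutions show that $U=I$. Solutions with one active constraint show that $T$ maps every vector supported in one block to a nonnegative multiple of itself. Thus $T=\operatorname{diag}(\tau_iI_{\ell_i})$ with $\tau_i\ge0$, and the only further assumption in (2) is $\tau_i>0$.

The optimally scaled FISTA method has the form (2), with $B_{j,j-1}=\beta_j(I-TA)$. In the scaled variables it satisfies $f(x^k)-f(\hat x)\le2\|A\|\|x^0-\hat x\|^2/(k+1)^2$ [2, Theorem 4.4]. Since $\|x^0-\hat x\|_A^2\le2(f(x^0)-f(\hat x))$, this gives $\eta_k\le4\kappa_*/(k+1)^2$ and

$$k_*(A)\le4\sqrt{\kappa_*}.\tag{3}$$

The next bound is the contraction estimate of [8], restated for the cost function. We shall reuse its proof.

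**Lemma 2** *For any block sizes, there is a method (2) with fixed steplengths such that $\eta_{k+1}\le\kappa_*\,\rho(\sqrt{\kappa_*})^{2k}$ for all $k\ge0$.*

*Proof* Put $t=\sqrt{\kappa_*}$. After a scaling, which changes only the radii, the spectrum of $A$ lies in $[1/t,t]$. Take $T=I$ and define the Peaceman–Rachford map

$$F(w)=R\,(2P_\Omega(w)-w)+c,\qquad R=(I+A)^{-1}(I-A),\quad c=2(I+A)^{-1}b.$$

The map $2P_\Omega-I$ is nonexpansive and $\|R\|\le\rho(t)$, so $F$ is a $\rho(t)$-contraction.

The identity $R(x+g(x))+c=x-g(x)$ has two consequences. The fixed point of $F$ is $\hat w=\hat x-g(\hat x)$. Also, if $w$ is admissible and $P_\Omega(w)$ is the next iterate, then $F(w)$ is admissible. Thus $w^0=x^0-g(x^0)$, $x^{j+1}=P_\Omega(w^j)$, $w^{j+1}=F(w^j)$ is a method (2).

It remains to compare distances with costs. First,

$$\|w^0-\hat w\|^2=\|(I-A)(x^0-\hat x)\|^2\le t\|x^0-\hat x\|_A^2\le2t\,(f(x^0)-f(\hat x)).\tag{4}$$

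Next, for any $w$, let $e=P_\Omega(w)-\hat x$ and $\delta=\|w-\hat w\|\ge\|e\|$. The inequality $(w-P_\Omega(w))^Te\ge0$ gives $g(\hat x)^Te\le\delta\|e\|-\|e\|^2\le\frac12(\delta^2-\|e\|^2)$. Hence

$$f(P_\Omega(w))-f(\hat x)\le\tfrac12\delta^2+\tfrac{t-1}2\|e\|^2\le\tfrac t2\|w-\hat w\|^2.\tag{5}$$

Combining (4), (5), and the contraction proves the lemma. $\square$

Affine combinations of $T$-admissible expressions are $T$-admissible. So the class also contains the Douglas–Rachford method and ADMM, started with the multiplier $-g(x^0)$.

## 4 Linearization

A *configuration* consists of a subspace $V=V_1\times\dots\times V_s$ and a matrix $N=\operatorname{diag}(\nu_iI_{\ell_i})$, where each block is of one of three types:

- (a) $V_i=z_i^\perp$ for a unit vector $z_i$, and $\nu_i\ge0$;
- (b) $V_i=\mathbb R^{\ell_i}$ and $\nu_i=0$;
- (c) $V_i=\{0\}$ and $\nu_i=0$.

Let $\Pi$ be the orthogonal projector onto $V$, and put $H=A+N$ and $\Theta_j=(I+T_jN)^{-1}\Pi$. For $e^0\in V$, define

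$$e^{j+1}=\Theta_j\Big(e^j-T_jAe^j+\sum_{l<j}B_{jl}(e^{l+1}-e^l)\Big).\tag{6}$$

We assume throughout that $\eta_k$ is finite, since otherwise there is nothing to prove.

**Lemma 3** *For every configuration and every $e^0\in V$, $\ \|e^k\|_H^2\le\eta_k\|e^0\|_H^2$.*

*Proof* Assume first that no block has type (c) and that $\nu_i>0$ for type (a). Put $z_i=0$ for type (b), and let $b=Hz$. Then $g(z)=-Nz$, so $\hat x=z$ by the Karush–Kuhn–Tucker conditions.

Obtain $x^0$ from $z+\varepsilon e^0$ by normalizing the blocks of type (a). For $\varepsilon=0$, all iterates equal $z$, and step $j$ projects the point $(I+T_jN)z$. Near this point $P_\Omega$ is smooth, and its Jacobian there is $\Theta_j$. Thus $x^j=z+\varepsilon e^j+O(\varepsilon^2)$ for $j\le k$.

For small $\varepsilon$, the blocks of type (a) of these iterates are unit vectors. A unit vector $x_i$ satisfies $-z_i^T(x_i-z_i)=\frac12\|x_i-z_i\|^2$, so

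$$f(x^j)-f(z)=\tfrac12\|x^j-z\|_H^2.$$

The claim follows as $\varepsilon\to0$, and it extends to $\nu_i=0$ by continuity.

A block of type (c) has $e_i^0=0$. Treat it as type (a), discard the term $\nu_i\|e_i^k\|^2$ on the left, and let $\nu_i\to\infty$. $\square$

For a configuration and $r\in\mathbb R^n$, put

$$\psi(r)=\max_{v\in V}\,(2r^Tv-\|v\|_H^2),\qquad\text{so that}\quad0\le\psi(r)\le\|r\|_{H^{-1}}^2.$$

A fast method yields a low-degree polynomial approximation of $\psi$.

**Lemma 4** *Let $\eta_k\le1/4$. There is a matrix $W$, a sum of products each containing at most $k$ factors $\Pi$ and otherwise only factors independent of $V$, such that for every configuration and every $r$*

$$\tfrac12\psi(r)\le r^TWr\le\tfrac32\psi(r).\tag{7}$$

*Proof* Define $W=W_k$ by $W_0=0$ and

$$W_{j+1}=W_j+\Theta_j\Big(T_j(I-HW_j)+\sum_{l<j}B_{jl}(W_{l+1}-W_l)\Big).$$

Then $W$ has the stated form, and $W=W\Pi$ because $\Pi$ commutes with $T_j$. Since $e^j=\Theta_j(I+T_jN)e^j$, induction in (6) gives $e^j=e^0-W_jHe^0$.

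Let $e^0$ be the maximizer that defines $\psi(r)$. Then $\Pi He^0=\Pi r$ and $\psi(r)=r^Te^0=\|e^0\|_H^2$. By Lemma 3,

$$|\psi(r)-r^TWr|=|r^Te^k|=|(e^0)^THe^k|\le\tfrac12\psi(r).\qquad\square$$

Reducing lower bounds to polynomial approximation is a standard idea for methods with prescribed coefficients [1]. There the variable is an eigenvalue of the Hessian. Here the Hessian is fixed, and the variable will be a multiplier, the angle of a normal, or the density of the active set.

## 5 Fixed steplengths

**Theorem 1** *Let all $\ell_i\ge2$, and let $T_j=T$ for all $j$. Put $t^2=\max\{\lambda_{\max}(TA),1/\lambda_{\min}(TA)\}$ with $t>0$. Then for all $k\ge1$*

$$\eta_k\ge\rho(t)^{2k}\ge\rho(\kappa_*^{1/4})^{2k}.$$

*Proof* The second inequality holds because $t^4\ge\lambda_{\max}(TA)/\lambda_{\min}(TA)\ge\kappa_*$. For the first, we may assume $t>1$.

Choose $\lambda\in\{t^2,t^{-2}\}$ and $u$ with $TAu=\lambda u$ and $u^TT^{-1}u=1$. Since $\ell_i\ge2$, there are unit vectors $z_i\perp u_i$. Give all blocks type (a), with $N=\nu T^{-1}$ and $\nu\ge0$, and let $e^0=u$.

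Then $\Theta_j=\theta\Pi$ with $\theta=1/(1+\nu)$. So $p(\theta)=u^TT^{-1}e^k$ is a polynomial of degree at most $k$. Since $Hu=(\lambda+\nu)T^{-1}u$, Lemma 3 gives

$$|p(\theta)|=\frac{|u^THe^k|}{\|u\|_H^2}\le\sqrt{\eta_k},\qquad0<\theta\le1.$$

At $\theta_*=1/(1-\lambda)$, the recursion (6) gives $e^j=u$ for all $j$, whatever the matrices $B_{jl}$ are. Thus $p(\theta_*)=1$. As $|2\theta_*-1|=(t^2+1)/(t^2-1)$, Chebyshev's inequality finishes the proof. $\square$

For the steplengths $T=\alpha I$, $\alpha\le2/\|A\|$, used in [5], the theorem gives $t\ge\sqrt{\kappa(A)/2}$ for each Hessian. With longer steps, the exponent $1/4$ can be reached.

**Theorem 2** *Let $s=\ell_1=\ell_2=2$. For every $t>1$ there is a Hessian with $\kappa_*=t^2$ for which, given any $m\ge0$, some method (2) with $T_j=I$ satisfies*

$$\eta_{2m+2}\le2\kappa_*^{3/2}\exp(-m\,\kappa_*^{-1/4}).$$

*Proof* Let $a_i\in\mathbb R^4$ be the first coordinate vector of block $i$. Let $A$ have the eigenvalue $1/t$ on $a_1+a_2$, the eigenvalue $t$ on $a_1-a_2$, and the eigenvalue $1$ on their orthogonal complement. The vectors $a_1\pm a_2$ have equal $D$-norms for every $D\in\mathcal D$, so $\kappa_*=t^2$.

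In the proof of Lemma 2 we now have $R=q(a_1a_2^T+a_2a_1^T)$ with $q=\rho(t)$. Hence $F$ maps $\mathbb R^4$ into the plane $c+\operatorname{Span}(a_1,a_2)$. By separability,

$$F(c+\omega_1a_1+\omega_2a_2)=c+\varphi_2(\omega_2)a_1+\varphi_1(\omega_1)a_2,$$

where $\varphi_1,\varphi_2:\mathbb R\to\mathbb R$ are $q$-Lipschitz. On this plane, $F\circ F$ therefore acts on each coordinate separately, by a $q^2$-Lipschitz function.

Integrating in each coordinate, we see that $I-F\circ F$ is the gradient of a function $\Psi$ on the plane. This function is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\mu=1-q^2$ and $L=1+q^2$. Its minimizer is $\hat w$, and $L/\mu=(t^2+1)/(2t)\le t$.

Apply Nesterov's method to $\Psi$, starting from $y^0=v^0=F(w^0)$:

$$y^{l+1}=v^l-\frac{v^l-F(F(v^l))}L,\qquad v^{l+1}=y^{l+1}+\rho\big(\sqrt{L/\mu}\big)(y^{l+1}-y^l).$$

It satisfies $\Psi(y^m)-\Psi(\hat w)\le\frac{L+\mu}2(1-\sqrt{\mu/L})^m\|y^0-\hat w\|^2$ [13, Section 2.2.1]. Consequently

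$$\|y^m-\hat w\|^2\le2t\,e^{-m/\sqrt t}\,\|w^0-\hat w\|^2.$$

Every projected point arises from $w^0$ by applications of $F$ and affine combinations, so it is admissible. With the final step $P_\Omega(y^m)$, this is a method (2) with $2m+2$ steps. The bound now follows from (4) and (5). $\square$

Acceleration of a splitting map was used earlier in [16], in a different way. Zhang and White [21] studied $\kappa^{1/4}$ behaviour of ADMM accelerated by GMRES for equality constrained problems, where the iteration is linear.

## 6 Variable steplengths

If $T_j$ varies, the linearized iterates are rational functions of the multipliers, with poles chosen by the method, and the proof of Theorem 1 fails. They remain polynomials in the normals, so we rotate these instead.

Given $x$ and $r$, let $r_i^\perp$ be the component of $r_i$ orthogonal to $x_i$, with $r_i^\perp=r_i$ if $x_i=0$.

**Lemma 5** *Let all $\ell_i\ge2$, and let some method (2) have $\eta_k\le1/4$. Then for all $x,r\in\mathbb R^n$*

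$$\sum_i\|x_i\|\|r_i^\perp\|\le2k\Big(\|x\|_A\|r\|_{A^{-1}}+\sum_i|x_i^Tr_i|\Big).\tag{8}$$

*Proof* By homogeneity, assume $\|x\|_A=\|r\|_{A^{-1}}=1$. Put $\sigma=\sum_i|x_i^Tr_i|$ and $\nu_i=\|r_i-r_i^\perp\|/\|x_i\|$, with $\nu_i=0$ if $x_i=0$. Then $\|x\|_H^2=1+\sigma$. For any $v$,

$$v^Tr^\perp\le\|v\|_A+\sum_i\nu_i\|v_i\|\|x_i\|\le\|v\|_H\sqrt{1+\sigma},$$

so $\|r^\perp\|_{H^{-1}}^2\le1+\sigma$.

Choose orthonormal pairs $u_i,z_i$ with $x_i=\|x_i\|u_i$ and $r_i^\perp=\|r_i^\perp\|z_i$. Give all blocks type (a), with the multipliers $\nu_i$ and the normals $z_i\cos\phi-u_i\sin\phi$. The corresponding subspace $V$ contains the vector $x(\phi)$ with blocks $\|x_i\|(u_i\cos\phi+z_i\sin\phi)$.

By Lemma 4, $p(\phi)=(r^\perp)^TWr^\perp$ is a trigonometric polynomial of degree at most $2k$ with $0\le p\le\frac32(1+\sigma)$. For $\phi=0$ we have $r^\perp\perp V$, so $p(0)=0$ and hence $p'(0)=0$. Bernstein's inequality gives

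$$p(\phi)\le\tfrac32k^2(1+\sigma)\phi^2.$$

On the other hand, by (7),

$$p(\phi)\ge\frac{(x(\phi)^Tr^\perp)^2}{2\|x(\phi)\|_H^2}=\frac{\sin^2\phi}{2\|x(\phi)\|_H^2}\Big(\sum_i\|x_i\|\|r_i^\perp\|\Big)^2.$$

Letting $\phi\to0$, we get $\sum_i\|x_i\|\|r_i^\perp\|\le\sqrt3\,k(1+\sigma)$, which implies (8). $\square$

Inequality (8) directly controls only pairs whose blocks are nearly orthogonal. However, its dual form lets us turn the blocks of any $x$ at a controlled cost until they are.

**Theorem 3** *If all $\ell_i\ge2$, then $k_*(A)\ge\frac1{27}\ln\kappa_*$.*

*Proof* Let $k=k_*(A)$.

*The dual form of (8).* Let $x\neq0$, and let $y$ satisfy $y_i\perp x_i$ and $\|y_i\|\le\|x_i\|$. For every $r$, the number $y^Tr$ is at most the left side of (8). The right side, as a function of $r$, is the support function of the compact convex set

$$\{v-(a_ix_i)_{i=1}^s:\ \|v\|_A\le2k\|x\|_A,\ |a_i|\le2k\}.$$

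So $y$ belongs to this set. With the corresponding $v$ and $a_i$, put $x^+=x+v/(4k)$. Then

$$x_i^+=\frac{(4k+a_i)x_i+y_i}{4k},\qquad\|x_i^+\|\ge\tfrac12\|x_i\|,\qquad\|x^+\|_A\le\tfrac32\|x\|_A.\tag{9}$$

*Turning the blocks.* Let $x,r$ attain $K(A)$, and keep $r$ fixed. Let $\delta_i\in[0,\pi/2]$ be the angle between $x_i$ and the hyperplane orthogonal to $r_i$, with $\delta_i=0$ if either vector vanishes.

If $\delta_i\le1/(4k)$, take $y_i=0$, so that (9) preserves $\delta_i$. Otherwise write

$$x_i=\|x_i\|(u_i\cos\delta_i+z_i\sin\delta_i),$$

where $z_i=\pm r_i/\|r_i\|$ and $u_i\perp r_i$ is a unit vector, and take $y_i=\|x_i\|(u_i\sin\delta_i-z_i\cos\delta_i)$. Then (9) replaces $\delta_i$ by $|\delta_i-\vartheta_i|$, where

$$\vartheta_i=\arctan\frac1{4k+a_i}\in\Big[\frac1{2\pi k},\frac1{2k}\Big].$$

Thus $\delta_i$ either decreases by at least $1/(2\pi k)$ or becomes at most $1/(4k)$.

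Since $\pi^2<10$, after $10k$ such steps we reach a vector $\tilde x$ with all $\delta_i\le1/(4k)$. By (9), each step reduces the quotient that defines $K(A)$ by a factor of at most $3$.

*Conclusion.* For $\tilde x$, inequality (8) reads

$$\sum_i\|\tilde x_i\|\|r_i\|(\cos\delta_i-2k\sin\delta_i)\le2k\|\tilde x\|_A\|r\|_{A^{-1}}.$$

Here $\cos\delta_i-2k\sin\delta_i\ge\cos\frac14-\frac12>\frac25$. Hence $K(A)\le5k\,3^{10k}$, and Lemma 1 gives $\kappa_*\le(8k)^23^{20k}\le e^{27k}$. $\square$

We can now state the converse of the optimality result of [5].

**Corollary 1** *Let $\mathcal A$ be a family of Hessians of arbitrary orders, with all block sizes at least two. The following statements are equivalent.*

*(i) There are $k$ and $\eta<1$ such that each $A\in\mathcal A$ has a method (2) with $\eta_k\le\eta$.*

*(ii) $\sup_{A\in\mathcal A}\kappa_*(A)<\infty$.*

*(iii) The spectra of $D_A^{-1/2}AD_A^{-1/2}$, where $A\in\mathcal A$ and $D_A=\operatorname{diag}(\|A_{ii}\|I_{\ell_i})$, lie in a fixed positive interval.*

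*Proof* Restarting a method (2) gives a method (2). So (i) bounds $k_*(A)$ uniformly, and Theorem 3 gives (ii). Conversely, (ii) implies (i) by (3).

If $D\preceq A\preceq\kappa_*D$ with $D\in\mathcal D$, then $D\preceq D_A\preceq\kappa_*D$. Hence the spectrum in (iii) lies in $[1/\kappa_*,\kappa_*]$, and (ii) implies (iii). The reverse implication is immediate. $\square$

Thus, if methods (2) can be optimal on such a family, then MPGP is already optimal on it after the scaling in (iii).

For isotropic Hessians, rotating the normals gives the sharp order.

**Theorem 4** *Let $A=M\otimes I_\ell$, where $M\in\mathbb R^{s\times s}$ is symmetric positive definite and all $\ell_i=\ell\ge2$. Let $t=K(M)$, computed with blocks of size one. Then $t\ge\frac2\pi\sqrt{\kappa_*(A)}$, and every method (2) satisfies $\eta_k\ge\rho(t)^{2k}$ for all $k\ge1$.*

*Proof* The first claim follows from Lemma 1 and $\kappa_*(M)=\kappa_*(A)$. For the second, assume $t>1$.

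The number $t$ is the maximum of $\|Su\|_M/\|u\|_M$ over $u\ne0$ and $S=\operatorname{diag}(\sigma_i)$ with $\sigma_i=\pm1$. So there are $S$ and $u$ with $SMSu=t^2Mu$ and $u^TMu=1$.

Give all blocks type (a), with $N=0$ and $z_i=(-\sigma_i\sin\phi,\cos\phi,0,\dots,0)^T$. Let $E\in\mathbb R^{n\times s}$ be block diagonal with blocks $(\cos\phi,\sigma_i\sin\phi,0,\dots,0)^T$. Then $E^TE=I$ and $E^TAE=\cos^2\phi\,M+\sin^2\phi\,SMS$. For $e^0=Eu$ we obtain

$$\Pi Ae^0=\zeta(\phi)\,EMu,\qquad\|e^0\|_A^2=\zeta(\phi):=\cos^2\phi+t^2\sin^2\phi.\tag{10}$$

Put $p(\phi)=(EMu)^Te^k$. By (10) and Lemma 3, $|p(\phi)|\le\sqrt{\eta_k}$ for real $\phi$.

The vector $e^j$ is a trigonometric polynomial of degree at most $2j+1$. Since $E^T\Pi=E^T$, the last projector drops out of $p$, so $p$ has degree at most $2k$. It also has period $\pi$. Its even part is therefore a real polynomial of degree at most $k$ in $\cos2\phi$.

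The polynomial identities above remain valid for complex $\phi$. The function $\zeta$ vanishes at points $\pm\phi_*$ with $\cos2\phi_*=(t^2+1)/(t^2-1)$. There $\Pi Ae^0=0$, so (6) gives $e^k=e^0$ and $p(\pm\phi_*)=1$. Chebyshev's inequality, applied to the even part of $p$, finishes the proof. $\square$

By Lemma 2, no method (2) improves the asymptotic number of Peaceman–Rachford iterations per digit on an isotropic Hessian by a factor larger than $\pi/2+o(1)$ as $\kappa_*\to\infty$.

## 7 Box and spherical constraints

An interval has no normal to rotate, so we vary the active set instead. The proof uses the symmetrization of Minsky and Papert [12], combined with Markov's inequality as in Nisan and Szegedy [14]. Let $J(G)$ denote the block diagonal part of a matrix $G$.

**Theorem 5** *Let the block sizes be arbitrary, and let $k=k_*(A)$. Then*

$$A\preceq3k^2J(A)\qquad\text{and}\qquad A^{-1}\preceq36k^2J(A^{-1}).\tag{11}$$

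*In particular, $\kappa_*\le108\,\gamma k^4$, where $\gamma=\max_i\|A_{ii}\|\|(A^{-1})_{ii}\|$.*

*Proof* Fix $r$ with $\|r\|_{A^{-1}}=1$. Independently give each block type (b) with probability $\theta$ and type (c) otherwise. Then $N=0$ and $\Pi=\operatorname{diag}(\chi_iI_{\ell_i})$ with Bernoulli variables $\chi_i$.

By Lemma 4, $r^TWr$ is a polynomial of total degree at most $k$ in the $\chi_i$. So $p(\theta)=\mathbb E\,r^TWr$ is a polynomial of degree at most $k$ with $0\le p\le\frac32$ on $[0,1]$. Markov's inequality gives $|p'|\le\frac32k^2$.

If no block has type (b), then $\psi(r)=0$. If only block $i$ has, then $\psi(r)=r_i^TA_{ii}^{-1}r_i$. Differentiating the expectation at $\theta=0$ and using (7), we get

$$\tfrac12r^TJ(A)^{-1}r\le p'(0)\le\tfrac32k^2.$$

Thus $J(A)^{-1}\preceq3k^2A^{-1}$, which is the first inequality in (11).

Now let $\theta=1-\delta$ with $\delta=1/(6k^2)$, and put $y=\delta^{-1}(I-\Pi)r$. Since $y\perp V$, we have $\psi(r)=\psi(r-y)\le\|r-y\|_{A^{-1}}^2$. The blocks of $r-y$ are independent and centred, so

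$$\mathbb E\,\psi(r)\le\frac{1-\delta}\delta\,r^TJ(A^{-1})r\le6k^2\,r^TJ(A^{-1})r.$$

Since $p(1)\ge\frac12$, it follows that

$$\tfrac14\le p(1)-\tfrac32k^2\delta\le p(1-\delta)\le9k^2\,r^TJ(A^{-1})r.$$

This is the second inequality in (11).

Finally, $J(A)\preceq D_A$ and $J(A^{-1})\preceq\gamma D_A^{-1}$. Hence $(36\gamma k^2)^{-1}D_A\preceq A\preceq3k^2D_A$. $\square$

## 8 Model problems

*Obstacle problem.* Let $A$ be the seven-point Dirichlet Laplacian on the unit cube, with mesh size $h$ and diagonal entries $6$, and impose $|x_i|\le1$. Then $\lambda_{\min}(A)=12\sin^2(\pi h/2)$ and $\kappa(A)=\cot^2(\pi h/2)$.

The number $6(A^{-1})_{ii}$ is the expected number of visits to node $i$ by a simple random walk that starts at $i$ and stops at the boundary. It is bounded independently of $h$, because the walk on $\mathbb Z^3$ is transient. The second inequality in (11), together with (3), gives

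$$\frac ch\le k_*(A)\le\frac8{\pi h}$$

with an absolute constant $c>0$. In the worst case over the loads, exact Poisson solves and any prescribed schedule of ADMM penalties therefore gain at most a constant factor over FISTA. The first inequality in (11) gives the same conclusion for the Hessian $A^{-1}$.

*Circular constraints.* Let $M$ be the five-point Dirichlet Laplacian on the unit square, let $A=M\otimes I_2$, and constrain each nodal vector to the unit disc. The extreme eigenvectors of $M$ differ only by a checkerboard pattern of signs, so

$$K(M)=\sqrt{\kappa_*}=\sqrt{\kappa(M)}=\cot(\pi h/2).$$

With $q=\rho(\cot(\pi h/2))$, Theorem 4 and Lemma 2 give

$$q^{2k}\le\inf\eta_k\le\kappa(M)\,q^{2k-2},$$

where the infimum is over all methods (2). For this problem, the Peaceman–Rachford rate is exactly the best asymptotic rate in the class.

## 9 Comments and conclusions

For balls of dimension at least two, the spectral hypothesis of Dostál and Kozubek is necessary for the optimality of methods (2), up to rescaling. With fixed steplengths, matrix momentum can reduce the order of the iteration count per digit from $\kappa_*^{1/2}$ to $\kappa_*^{1/4}$ for some Hessians, and no further for any.

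The proofs of Theorems 1, 3, and 4 use only runs in which every constraint stays active. They therefore apply to any algorithm that follows (2) as long as all constraints are active, whatever it does with free variables. MPGP is such an algorithm, since its free gradient then vanishes. This remains true with preconditioning in the faces. The proof of Theorem 5 uses free variables and does not cover face solves.

If only some blocks have $\ell_i\ge2$, as in contact problems with friction, we can give the others type (c). Theorems 1 and 3 then hold with $A$ and $T$ replaced by their principal submatrices on the larger blocks.

The results do not cover coefficients computed from the iterates, as in Newton or Anderson methods, or steps with zero steplength in some blocks. One quantitative gap also remains. For variable steplengths, our bounds are polynomial in $\kappa_*$ when $A$ is isotropic or $\gamma$ is bounded, but only logarithmic in general. We do not know whether the logarithm in Theorem 3 can be replaced by a power.
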